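# A Short Proof of the Lower Bounds for Counting Distinct Elements under Distributed Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Ghazi, Kumar and Manurangsi (ITCS 2021) showed that $n$ users cannot accurately count their distinct inputs under local or single-message shuffle differential privacy. We give one short, self-contained proof of their three lower bounds, with better parameters. For every sufficiently large universe size $D\le n$, and allowing public coins:

- In the *local* setting, the error is $\Omega(D)$ even for $\varepsilon=\ln n-5\ln\ln n-O(1)$ and $\delta=1/(10n)$.
- In the *single-message shuffle* setting, the error is $\Omega(D)$ for every constant $\varepsilon$ and some $\delta=2^{-\Theta(\log^6 n)}$.

Taking $D=n$ removes the polylogarithmic loss from the earlier bounds in these regimes. The proof gives most users the same dummy input and changes the multiplicities of the other elements one at a time. Each step then compares two distributions on the integers, which we read off from the Taylor series of $\exp(-1/\sqrt{1-z})$.

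## 1 Introduction

Differential privacy (DP) [DMNS06, DKM+06] limits what a computation may reveal about any one participant. When no curator can be trusted with the data, the users must randomize their own inputs. In the *local* model [KLN+11], denoted $\mathrm{DP}_{\rm local}$, each user's message has to be private by itself. In the *shuffle* model [BEM+17, CSU+19, EFM+19], only the multiset of all messages has to be private. We write $\mathrm{DP}^1_{\rm shuffle}$ for the shuffle model with at most one message per user.

### 1.1 Counting Distinct Elements

In $\mathsf{CountDistinct}_{n,D}$, each of $n$ users has an input from a universe of size $D$, and the analyzer estimates how many different inputs occur. A trusted curator can do this with constant error. Answering a question of Vadhan [Vad17], Chen, Ghazi, Kumar and Manurangsi [CGKM21] proved that public-coin protocols incur error $\Omega(D)$ in the following three regimes.

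| In [CGKM21] | Model | $\varepsilon$ | $\delta$ | $D$ |
|---|---|---|---|---|
| Theorem 1.1 | $\mathrm{DP}_{\rm local}$ | $O(1)$ | $o(1/n)$ | $n$ |
| Theorem 1.2 | $\mathrm{DP}_{\rm local}$ | $\ln(n/\Theta(\log^6 n))$ | $n^{-\omega(1)}$ | $\Theta(n/\log^4 n)$ |
| Theorem 1.4 | $\mathrm{DP}^1_{\rm shuffle}$ | $O(1)$ | $2^{-\Theta(\log^8 n)}$ | $\Theta(n/\log^4 n)$ |

The last two are the main lower bounds of that paper, shown here with the explicit parameters of its Section 4. The first has a separate, Fourier-analytic proof. We are not aware of any later simplification of these proofs. We derive all three results from one argument.

#### 1.1.1 Lower Bounds for Local DP Protocols

**Theorem 1.1.** *There are absolute constants $c,C>0$ such that, whenever $C\le D\le n$ and $e^\varepsilon\le n/(7\ln n)^5$, no public-coin $(\varepsilon,\frac1{10n})$-$\mathrm{DP}_{\rm local}$ protocol solves $\mathsf{CountDistinct}_{n,D}$ with error $cD$.*

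This contains the first two rows of the table. The bound is optimal up to the constant, since error $D$ is trivial.

#### 1.1.2 Lower Bounds for Single-Message Shuffle DP Protocols

**Theorem 1.2.** *Let $c,C$ be as in Theorem 1.1. For every $\varepsilon=O(1)$ there is a $\delta=2^{-\Theta(\log^6 n)}$ such that, for all sufficiently large $n$ and all $C\le D\le n$, no public-coin $(\varepsilon,\delta)$-$\mathrm{DP}^1_{\rm shuffle}$ protocol solves $\mathsf{CountDistinct}_{n,D}$ with error $cD$.*

This contains the third row, because decreasing $\delta$ only shrinks the class of protocols. As in [CGKM21], the shuffle bound follows from the local one through a reduction.

**Lemma 1.3.** *Let $n\ge2$ and $1\le k\le n$ be integers. A public-coin randomizer that is $(\varepsilon,\delta)$-$\mathrm{DP}^1_{\rm shuffle}$ on $n$ users is $\big(\varepsilon+\ln(2n/k),\ 8e^\varepsilon\delta^{1/k}\big)$-$\mathrm{DP}_{\rm local}$.*

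Lemma 1.3 is an explicit, public-coin form of [CGKM21, Lemma 1.5], which refines a result of Cheu et al. [CSU+19]. We use the same pair of datasets as [CGKM21], but only need to estimate a single binomial probability.

### 1.2 Discussions and Open Questions

The proof uses no result of [CGKM21]. Beyond elementary probability, it needs only Cauchy's estimate for Taylor coefficients. In particular, it does without the following parts of the original argument:

- the priors obtained from best polynomial approximation [WY19];
- the multivariate Charlier expansion of Poisson mixtures (their Appendix A);
- the randomizer-dependent "good subset" and its analysis by heavy and light messages (their Sections 4.2.3 and 4.2.5);
- the divergence bounds from binomial anti-concentration (their Appendix B);
- the separate treatment of public coins (their Section 4.4).

We do not revisit their protocols, or their results on dominated, multi-message and two-party protocols. Two of their open questions bear on this work.

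- **Interactive Local Protocols.** Our proof also covers sequentially interactive protocols (Appendix A). It does not cover fully interactive ones, since it needs each user to speak only once.
- **Larger $\delta$ in the Shuffle Model.** The exponent $6$ in Theorem 1.2 can be lowered to any constant above $4$ (Appendix A). We do not settle the case of a general $\delta=n^{-\omega(1)}$.

### 1.3 Organization

Section 2 explains the ideas and their origins, and Section 3 gives the definitions. Section 4 contains the complete proofs. Appendix A gives the two extensions mentioned above.

## 2 Overview of Techniques

We keep the outline of [CGKM21], which builds on moment-matching lower bounds for support size [VV17, WY19]. The elements receive independent random multiplicities, drawn either all from a distribution $U$ or all from a distribution $V$. These put different masses on zero, so the number of distinct elements differs in the two cases. A Poisson number of "noise" users hides the difference.

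**Reusing the Noise.** In [CGKM21] the noise is divided among the elements, and every share must hide its own element. This is why the noise users' inputs have to be tailored to the randomizer. Our main observation is that no division is needed. If we switch the multiplicities from $V$ to $U$ one element at a time, then *all* of the noise is available at *every* step, as in Lindeberg's replacement argument. It is then enough to give every noise user the input $0$.

**Reduction to One Dimension.** Under pure privacy, a user holding $0$ behaves with probability $e^{-\varepsilon}$ exactly like a user holding $i$. This is the *clone* decomposition of Feldman, McMillan and Talwar [FMT21], a relative of the privacy blanket of [BBGN19]. Both were introduced to prove privacy amplification by shuffling. In the $i$th step, it adds an independent Poisson variable of mean $ne^{-\varepsilon}/2$ to the multiplicity of $i$. The transcript is a post-processing of this one noisy integer, so the message space plays no further role.

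**One Explicit Pair of Distributions.** Adding $\mathsf{Poi}(\lambda)$ multiplies a generating function by $e^{-\lambda(1-z)}$, which is small on the unit disk except near $z=1$. So we want the generating function of the signed measure $U-V$ to be very small near $1$ and nonzero at $0$. The function $\exp(-1/\sqrt{1-z})$ has both properties, and it does not depend on $n$.

Taking hard distributions from the Taylor coefficients of a bounded analytic function is a technique from population recovery [PSW17, DOS17] (see also [MS13]). It was applied to non-private distinct elements in [PW19]. Integer-valued multiplicities with moment conditions appear already in [RRSS09], and functions vanishing to infinite order are a classical source of distributions with equal moments.

## 3 Preliminaries

### 3.1 Notation

Let $\mathbb N=\{0,1,2,\dots\}$ and $[a]_+=\max(a,0)$. The universe is $\{0,\dots,D-1\}$, and messages lie in a countable set $\mathcal M$. For a distribution $P$, we write $P_\omega$ for the mass of a point and $P(E)$ for the mass of a set. For distributions on $\mathbb N$, the notation $U+\mathsf{Poi}(\lambda)$ means the law of a sum of independent samples. Total variation distance is denoted $\|P-Q\|_{TV}$.

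We use two textbook facts.

- **Poisson splitting.** If each of $\mathsf{Poi}(\nu)$ items is marked independently with probability $p$, then the numbers of marked and unmarked items are independent, with laws $\mathsf{Poi}(p\nu)$ and $\mathsf{Poi}((1-p)\nu)$.
- **Cauchy's estimate.** If $g(z)=\sum_k g_kz^k$ is analytic with $|g(z)|\le M$ for $|z|<1$, then $|g_k|\le M$ for all $k$.

### 3.2 Differential Privacy in the Local and Shuffle Models

For $\varepsilon\ge0$, the hockey stick divergence is
$$d_\varepsilon(P\|Q)=\max_E\big(P(E)-e^\varepsilon Q(E)\big)=\sum_\omega[P_\omega-e^\varepsilon Q_\omega]_+ .$$

A public-coin protocol draws a public string $\alpha$ independently of the dataset $X=(x_1,\dots,x_n)$. Each user $j$ then independently sends a sample from a distribution $R_\alpha(x_j)$ on $\mathcal M$. Sending nothing is encoded by a special message. The *transcript* consists of $\alpha$ and the $n$ messages in order. We write $\mathsf{Tr}_R(\mathcal D)$ for its law when $X$ is drawn from $\mathcal D$, and $\mathsf{Hist}_{R_\alpha}(X)$ for the law of the multiset of messages given $\alpha$ and $X$.

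In the local model the analyzer sees the transcript. The protocol is $(\varepsilon,\delta)$-$\mathrm{DP}_{\rm local}$ if
$$\mathbb E_\alpha\, d_\varepsilon\big(R_\alpha(x)\,\|\,R_\alpha(y)\big)\le\delta\qquad\text{for all inputs }x,y .$$
In the shuffle model the analyzer sees $\alpha$ and the multiset of messages. The protocol is $(\varepsilon,\delta)$-$\mathrm{DP}^1_{\rm shuffle}$ if
$$\mathbb E_\alpha\, d_\varepsilon\big(\mathsf{Hist}_{R_\alpha}(X)\,\|\,\mathsf{Hist}_{R_\alpha}(X')\big)\le\delta\qquad\text{for all }X,X'\text{ differing in one entry.}$$
These conditions say that the message, or the multiset, is $(\varepsilon,\delta)$-DP jointly with $\alpha$. They are thus the definitions of [CGKM21]. A protocol *solves* a problem with error $\beta$ if, on every dataset, its output is within $\beta$ of the answer with probability at least $0.99$.

## 4 $\mathrm{DP}_{\rm local}$ and $\mathrm{DP}^1_{\rm shuffle}$ Lower Bounds for CountDistinct

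Section 4.1 proves Theorem 1.1. Section 4.2 proves Lemma 1.3 and Theorem 1.2.

### 4.1 $\mathrm{DP}_{\rm local}$ Lower Bounds

#### 4.1.1 A Technical Lemma

**Lemma 4.1.** *There are distributions $U,V$ on $\mathbb N$ with finite means and $U_0>0=V_0$ such that, for all $\lambda>0$ and $k\in\mathbb N$,*
$$\big|(U+\mathsf{Poi}(\lambda))_k-(V+\mathsf{Poi}(\lambda))_k\big|\le 3\exp(-\lambda^{1/5}/2).$$

*Proof.* For $|z|<1$, let $w=(1-z)^{-1/2}$, using the principal branch, and let
$$f(z)=e^{-w}=\sum_{k\ge0}f_kz^k .$$
The coefficients are real, and $f_0=1/e$. Since $\operatorname{Re}(1-z)>0$, we have $|\arg w|<\pi/4$, and hence
$$|f(z)|\le e^{-|w|/2}.\tag{1}$$

Since $w'=w^3/2$, the derivative $f'''$ is $e^{-w}$ times a polynomial in $w$. By (1), it is bounded on the disk. Cauchy's estimate for $f'''$ gives $|f_k|=O(k^{-3})$, so $\sum_k k|f_k|<\infty$. Letting $z\to1$ along the reals in (1) now gives $\sum_kf_k=0$.

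Put $s=\sum_k[f_k]_+=\sum_k[-f_k]_+\ge1/e$, and define
$$U_k=[f_k]_+/s,\qquad V_k=[-f_k]_+/s .$$
These are distributions with finite means, and $U_0>0=V_0$.

The difference to be bounded is the $k$th Taylor coefficient of $f(z)e^{-\lambda(1-z)}/s$. Let $t=|1-z|$. On the disk, $t^2=1-2\operatorname{Re}z+|z|^2\le2\operatorname{Re}(1-z)$. Together with (1), this gives
$$\big|f(z)e^{-\lambda(1-z)}\big|\le\exp\Big(-\frac{t^{-1/2}+\lambda t^2}{2}\Big)\le\exp(-\lambda^{1/5}/2).$$
For the last step, note that $t^{-1/2}\ge\lambda^{1/5}$ if $t\le\lambda^{-2/5}$, and $\lambda t^2\ge\lambda^{1/5}$ otherwise. Cauchy's estimate and $1/s<3$ finish the proof. ∎

#### 4.1.2 Construction of the Hard Dataset Distributions

Fix $U,V$ from Lemma 4.1. Let $\rho=U_0>0$, and let $\mu\ge1$ be the larger of the two means. Both are absolute constants. Given $C\le D\le n$, set $m=\lfloor D/(40\mu)\rfloor$. For $0\le i\le m$, a dataset from $\mathcal D^i$ is generated as follows.

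1. Independently draw $N_0$ from $\mathsf{Poi}(n/2)$, each of $N_1,\dots,N_i$ from $U$, and each of $N_{i+1},\dots,N_m$ from $V$. Form a list with $N_j$ copies of $j$ for each $0\le j\le m$.
2. If the list has more than $n$ entries, replace it by the empty list. Pad the list with zeros to length $n$, and hand its entries to the users in uniformly random order.

The two hard distributions are $\mathcal D^0$ and $\mathcal D^m$. The others are hybrids between them.

**Lemma 4.2.** *If $C$ is a sufficiently large absolute constant, then each of the following holds with probability at least $0.85$:*

1. *a dataset from $\mathcal D^0$ has exactly $m+1$ distinct elements;*
2. *a dataset from $\mathcal D^m$ has fewer than $m+1-\rho m/2$ distinct elements.*

*Proof.* (1) The sum $N_1+\dots+N_m$ has mean at most $n/40$, so by Markov's inequality it exceeds $n/4$ with probability at most $0.1$. By Chebyshev's inequality, $N_0\in[n/4,3n/4]$ except with probability $8/n$. Outside these two exceptional events, the list is kept and contains $0$. It also contains $1,\dots,m$, because $V_0=0$.

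(2) The number $Z$ of indices $j\ge1$ with $N_j=0$ has law $\mathsf{Bin}(m,\rho)$, and there are at most $m+1-Z$ distinct elements. By Chebyshev's inequality, $\Pr[Z\le\rho m/2]\le4/(\rho m)$. ∎

#### 4.1.3 The Lower Bound

**Lemma 4.3.** *If $R$ is a public-coin $(\varepsilon,\delta)$-$\mathrm{DP}_{\rm local}$ randomizer and $e^\varepsilon\le n/(7\ln n)^5$, then*
$$\|\mathsf{Tr}_R(\mathcal D^0)-\mathsf{Tr}_R(\mathcal D^m)\|_{TV}\le 3/n+2n\delta .$$

*Proof.* **The Pure Case.** We first prove the bound $3/n$ assuming that
$$R_\alpha(x)\le e^\varepsilon R_\alpha(0)\quad\text{pointwise, for all }\alpha\text{ and }x.\tag{2}$$
The datasets are independent of $\alpha$, so we may fix $\alpha$ and drop it from the notation.

Fix $1\le i\le m$. The constructions of $\mathcal D^{i-1}$ and $\mathcal D^i$ differ only in whether $N_i$ is drawn from $V$ or from $U$. Let $p=e^{-\varepsilon}$. By (2), there is a distribution $R(\star)$, which we regard as the response to a new input $\star$, such that $R(0)$ is the mixture
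$$R(0)=p\,R(i)+(1-p)\,R(\star).\tag{3}$$

Between Steps 1 and 2, independently relabel each of the $N_0$ zeros as $i$ with probability $p$, and as $\star$ otherwise. This preserves the length of the list, and by (3) it preserves the law of the transcript. By Poisson splitting, the list now has $N_i+K$ copies of $i$ and $K'$ copies of $\star$, where $K,K',N_1,\dots,N_m$ are independent and $K$ has law $\mathsf{Poi}(\lambda)$ with
$$\lambda=pn/2\ge(7\ln n)^5/2\ge(6\ln n)^5 .$$

All values $N_i+K>n$ lead to the same dataset, since the list is then emptied. So in both hybrids, the transcript is the same randomized function of the single integer $\min(N_i+K,\,n+1)$. Post-processing and Lemma 4.1 give
$$\|\mathsf{Tr}_R(\mathcal D^{i-1})-\mathsf{Tr}_R(\mathcal D^i)\|_{TV}\le\sum_{k=0}^n\big|(U+\mathsf{Poi}(\lambda))_k-(V+\mathsf{Poi}(\lambda))_k\big|\le\frac{3(n+1)}{n^3}.$$
Summing over the $m\le n-1$ values of $i$ gives at most $3/n$.

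**The General Case.** We enforce (2) by a standard truncation (see, e.g., [FMT21]). Let $\delta_\alpha(x)=d_\varepsilon(R_\alpha(x)\|R_\alpha(0))$. The measures
$$\min\big(R_\alpha(x),\,e^\varepsilon R_\alpha(0)\big)\qquad\text{and}\qquad e^\varepsilon R_\alpha(0)$$
have masses $1-\delta_\alpha(x)\le1$ and $e^\varepsilon\ge1$. Hence some convex combination $R'_\alpha(x)$ of them is a distribution. Both $R_\alpha(x)$ and $R'_\alpha(x)$ dominate the first measure, so they are within total variation distance $\delta_\alpha(x)$. In particular $R'_\alpha(0)=R_\alpha(0)$, and so $R'$ satisfies (2).

On any dataset, replacing $R$ by $R'$ changes the law of the transcript by at most $\sum_{j=1}^n\mathbb E_\alpha\,\delta_\alpha(x_j)\le n\delta$. We pay this once for $\mathcal D^0$ and once for $\mathcal D^m$, and apply the pure case to $R'$. ∎

*Proof of Theorem 1.1.* Let $c=\rho/(320\mu)$. For large $C$ we have $m\ge D/(80\mu)$, and hence $cD\le\rho m/4$. Suppose that a protocol as in the theorem has error $cD$, and consider the event that its output is at least $m+1-\rho m/4$. By Lemma 4.2, this event has probability at least $0.84$ under $\mathcal D^0$ and at most $0.16$ under $\mathcal D^m$. By Lemma 4.3, the two probabilities differ by at most $3/n+0.2$, a contradiction. ∎

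### 4.2 $\mathrm{DP}^1_{\rm shuffle}$ Implies $\mathrm{DP}_{\rm local}$

**Lemma 1.3 (restated).** *Let $n\ge2$ and $1\le k\le n$ be integers. A public-coin randomizer $R$ that is $(\varepsilon,\delta)$-$\mathrm{DP}^1_{\rm shuffle}$ on $n$ users is $\big(\varepsilon+\ln(2n/k),\ 8e^\varepsilon\delta^{1/k}\big)$-$\mathrm{DP}_{\rm local}$.*

*Proof.* Let $\varepsilon'=\varepsilon+\ln(2n/k)$. Fix inputs $x,y$, and let
$$\eta_\alpha=d_\varepsilon\big(\mathsf{Hist}_{R_\alpha}(x,y,\dots,y)\,\|\,\mathsf{Hist}_{R_\alpha}(y,y,\dots,y)\big).$$
We show that, for every $\alpha$,
$$d_{\varepsilon'}\big(R_\alpha(x)\,\|\,R_\alpha(y)\big)\le8e^\varepsilon\eta_\alpha^{1/k}.\tag{4}$$
Since $\mathbb E_\alpha\,\eta_\alpha\le\delta$, the lemma then follows from Jensen's inequality.

Let $E\subseteq\mathcal M$ have probability $a$ under $R_\alpha(x)$ and $b$ under $R_\alpha(y)$. For (4), it suffices to show that $a>e^{\varepsilon'}b$ implies $a\le8e^\varepsilon\eta_\alpha^{1/k}$. So assume $a>e^{\varepsilon'}b$, and put $j=\lfloor2e^\varepsilon nb/a\rfloor$. Then $j+1\le k$, and
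$$\frac{aj}{2e^\varepsilon}\le nb<\frac{a(j+1)}{2e^\varepsilon}.\tag{5}$$

Let $B=\binom{n-1}{j}b^j(1-b)^{n-1-j}$, with $0^0=1$. Consider the event that exactly $j+1$ messages lie in $E$. On $(x,y,\dots,y)$ it has probability at least $aB$. On $(y,\dots,y)$ it has probability $\frac{nb}{j+1}B\le\frac{aB}{2e^\varepsilon}$. Therefore $\eta_\alpha\ge aB/2$.

It remains to bound $B$ from below. For $j\ge1$ we have $\binom{n-1}{j}\ge(\frac{n}{2j})^j$, so the first inequality in (5) gives $\binom{n-1}{j}b^j\ge(\frac{a}{4e^\varepsilon})^j$. This also holds for $j=0$. The second inequality in (5) gives $nb<(j+1)/2\le n/2$. Since $1-b\ge4^{-b}$ for $0\le b\le1/2$, it follows that $(1-b)^{n-1-j}\ge4^{-nb}\ge2^{-(j+1)}$. Altogether,
$$\eta_\alpha\ge\frac a2\Big(\frac a{4e^\varepsilon}\Big)^j2^{-(j+1)}\ge\Big(\frac a{8e^\varepsilon}\Big)^{j+1}\ge\Big(\frac a{8e^\varepsilon}\Big)^k,$$
as required. ∎

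*Proof of Theorem 1.2.* Let $k=\lceil2e^\varepsilon(7\ln n)^5\rceil$, which is at most $n$ for large $n$, and let
$$\delta=(80e^\varepsilon n)^{-k}=2^{-\Theta(\log^6n)}.$$
By Lemma 1.3, the randomizer of an $(\varepsilon,\delta)$-$\mathrm{DP}^1_{\rm shuffle}$ protocol is $(\varepsilon',\frac1{10n})$-$\mathrm{DP}_{\rm local}$ with $e^{\varepsilon'}\le n/(7\ln n)^5$. A local analyzer can shuffle the messages itself, so Theorem 1.1 applies. ∎

## A Two Extensions

Neither extension is needed for the results above.

**Sequentially Interactive Protocols.** Suppose that each user speaks once, using a randomizer $R_{\alpha,h}$ that may depend on the sequence $h$ of earlier messages and is $(\varepsilon,\delta)$-DP for every $\alpha$ and $h$. Theorem 1.1 holds for such protocols too. Only Lemma 4.3 needs to be checked.

Truncate each $R_{\alpha,h}$ separately. Coupling the messages one at a time shows that this changes the law of the transcript by at most $n\delta$ on any dataset. In the $i$th hybrid step, define $R_{\alpha,h}(\star)$ by (3) for each truncated randomizer. Given the original list and the order in which it is handed out, a user's relabeling coin is independent of the earlier messages. By (3), relabeling therefore preserves the conditional law of each message given the earlier ones, and hence the law of the transcript. The rest of the proof concerns only the relabeled dataset and is unchanged.

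**Smaller Exponents.** Fix $0<\gamma<1$, and take $w=(1-z)^{-\gamma}$ in the proof of Lemma 4.1. With $\kappa=\cos(\pi\gamma/2)>0$, inequality (1) becomes $|f(z)|\le\exp(-\kappa t^{-\gamma})$. The derivative $f'''$ is $f$ times a finite linear combination of negative powers of $1-z$, so it is still bounded, and $U,V$ are defined as before. Splitting at $t=\lambda^{-1/(\gamma+2)}$ gives
$$\kappa t^{-\gamma}+\lambda t^2/2\ \ge\ \min(\kappa,1/2)\,\lambda^{\gamma/(\gamma+2)}.$$
Lemma 4.3 then only needs $\lambda\ge C_\gamma(\ln n)^{1+2/\gamma}$ for a constant $C_\gamma$. So for every fixed $r>3$, with constants depending on $r$, Theorem 1.1 holds for $e^\varepsilon$ up to some $\Theta(n/\log^r n)$. Taking $k=\Theta(\log^r n)$ in Lemma 1.3 then gives Theorem 1.2 with $\delta=2^{-\Theta(\log^{r+1}n)}$.
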